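\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{Limits of Gramian-based dimension reduction for systems with fractional noise and adapted controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear systems with zero initial state and multiplicative fractional Brownian noise with Hurst parameter $H\in(1/2,1)$. Jamshidi and Redmann bounded the second moment of the state by a Gramian when the control is deterministic. We determine what remains of this bound for adapted, square integrable controls. It holds for the $p$th moment, with constant one, if $1\le p\le 1/\sin^2(\pi H/2)$. For larger $p$, no constant independent of the system exists. At $p=2$, the bound fails for individual systems: a minimal system has a finite mean square gain on a bounded interval if and only if its noise matrices are skew-symmetric in a common inner product. Consequently, if a noise matrix of a minimal system has no eigenvalue on the imaginary axis, then every linear model of lower order has an infinite worst-case mean square error. Finally, we prove that finiteness of the gain on the infinite time horizon is undecidable. This holds for every $H\in(1/2,1)$, even for rational systems with two noises, one input and one output whose infinite Gramians exist. Hence the stochastic bounded real lemma has no decidable counterpart for $H>1/2$.
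\end{abstract}

\section{Introduction}

A reduced order model (ROM) is often computed in order to solve a control problem. The controls then react to the noise observed so far, and an error bound has to cover adapted inputs. For Ito equations, such a theory is available. Mean square asymptotic stability implies that the map from adapted inputs to outputs is bounded in mean square. Its norm, the gain, is characterized by a linear matrix inequality through the stochastic bounded real lemma \cite{HP}. Gramians identify dominant subspaces \cite{BR}, and a suitable pair of Gramians bounds the gain of the reduction error by twice the sum of the truncated singular values \cite{BDR}.

Jamshidi and Redmann \cite{JR} introduced Gramians for systems driven by a fractional Brownian motion (fBm) with $H>1/2$. Their method rests on the estimate
\begin{equation}\label{JR}
\sup_{t\in[0,T]}\E\langle x(t),v\rangle^2\le v^\top P_Tv\,\|u\|_{L^2_T}^2
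\end{equation}
for the state $x$ started at zero, where $P_T$ is the Gramian \cite[Proposition 4.3]{JR}. Their model admits random controls, but \eqref{JR} is proved for deterministic ones. They also point out that no link between their Gramians and algebraic equations is known. Redmann and Riedel \cite{RR} remove redundant states of rough differential equations without any error. Optimal control under fractional noise is treated, for instance, in \cite{HHL,HZ}. We are not aware of earlier work that decides whether \eqref{JR}, mean square error bounds or the bounded real lemma extend to adapted controls when $H>1/2$.

We answer these three questions. First, \eqref{JR} extends to adapted controls if the $L^2(\Omega)$-norm of the state is replaced by the $L^p(\Omega)$-norm with
\[
1\le p\le p_H:=\frac1{\sin^2(\pi H/2)}.
\]
For $p>p_H$, it fails with every constant that is independent of the system (Theorem \ref{thm:p}). The exponent decreases from $2$ at $H=1/2$ to $1$ at $H=1$. Second, we characterize the systems with a finite gain on a bounded interval (Theorem \ref{thm:rigid}). This gives a lower bound on the order of every linear ROM with a finite mean square error, however it is constructed (Theorem \ref{thm:rom}). For the heat equation of \cite{JR}, it excludes every order below the one reached by exact reduction. Third, we consider dissipative systems with skew-symmetric noise, whose gain is finite on bounded intervals. Even if their infinite Gramians exist, no algorithm decides whether the gain on $[0,\infty)$ is finite (Theorem \ref{thm:und}).

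The last two results have a common cause. The prediction of an fBm from its past comes close to any prescribed path with positive probability. An adapted control can be concentrated on this event, and the small probability cancels in the gain. The noise channels therefore act as additional, unbounded control channels.

Several tools are borrowed. The first result uses Nelson's hypercontractivity \cite{Nel} and the angle between the past and the future of an fBm. This angle corresponds to the classical norm of the Hilbert transform with a power weight \cite{GK}; angles between separated intervals are studied in \cite{NS}. The splitting of an fBm into a prediction and an independent remainder is standard, see \cite{Hai}. Conditional full support \cite{GRS} concerns the remainder, whereas we need the support of the prediction. To suppress the remainder, we use dynamical decoupling from quantum control \cite{VKL}. For deterministic switched systems, stability is NP-hard \cite{GO}, and boundedness is undecidable in discrete \cite{BT} and in continuous time \cite{US}. Our systems have constant coefficients, and the new step is to make the memory of the noise carry out the switching exactly.

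Section \ref{sec:fbm} collects the required properties of an fBm. Section \ref{sec:set} introduces the system and shows how adapted controls select the driver. The Gramian estimate is treated in Section \ref{sec:gram}, reduced models in Section \ref{sec:mor}, and the infinite horizon in Section \ref{sec:inf}.

\section{Fractional Brownian motion and its memory}\label{sec:fbm}

Throughout, $H\in(1/2,1)$, and $W=(W_1,\dots,W_q)$ consists of independent fBms with Hurst parameter $H$. Its completed natural filtration is $(\mathcal F_t)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{L^p}$ for the norm of $L^p(\Omega)$. For deterministic $f,\varphi\in L^2[0,T]$,
\begin{equation}\label{cov}
\E\Big[\int f\,dW_i\int\varphi\,dW_i\Big]=H(2H-1)\iint f(t)\varphi(t')|t-t'|^{2H-2}\,dt\,dt'.
\end{equation}
The kernel is positive and integrable. Hence $f\mapsto\int f\,dW_i$ is continuous on $L^2[0,T]$, and
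\begin{equation}\label{sup}
\Big\|\int_a^bf\,dW_i\Big\|_{L^2}\le(b-a)^H\sup|f|.
\end{equation}

Fix $\alpha\in(1/2,H)$. Let $\mathcal C[a,b]$ be the closure, in the $\alpha$-H\"older norm $\|\cdot\|_\alpha$, of the smooth paths vanishing at $a$. This separable Banach space contains $W-W(a)$ almost surely, and piecewise linear paths are dense in it. Integrals along such paths are Young integrals and obey the classical chain rule. We use the following facts \cite[Chapter 10]{FV}. For a matrix-valued $Z\in\mathcal C[a,b]$, the equation $d\Psi=(dZ)\Psi$, $\Psi(a)=I$, has a unique solution, which is invertible. The maps $Z\mapsto\Psi^{\pm1}$ are continuous into the uniform norm, and
\begin{equation}\label{growth}
\sup_t\|\Psi(t)^{\pm1}\|\le\exp\big(c(1+\|Z\|_\alpha^{1/\alpha})\big).
\end{equation}
Since $1/\alpha<2$, Fernique's theorem shows that this bound has all moments when $Z$ is Gaussian.

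We first quantify the dependence between past and future. Set
\[
\rho:=-\cos(\pi H)\in(0,1),\qquad\text{so that}\qquad p_H=\frac2{1+\rho}.
\]

\begin{lemma}\label{lem:angle}
Let $s>0$. Let $X$ and $Y$ belong to the closed linear spans of the increments of the $W_i$ after and before $s$, respectively. Then $|\E XY|\le\rho\|X\|_{L^2}\|Y\|_{L^2}$. Moreover, for $f_L(t)=t^{-H}1_{[se^{-L},s]}(t)$, the correlation of $\int f_L(t-s)\,dW_1(t)$ and $\int f_L(s-t)\,dW_1(t)$ tends to $\rho$ as $L\to\infty$.
\end{lemma}

\begin{proof}
By independence and the Cauchy--Schwarz inequality, we can assume $q=1$. By density, it suffices to consider $X=\int f(t-s)\,dW(t)$ and $Y=\int\varphi(s-t)\,dW(t)$ with bounded $f,\varphi$ of compact support in $(0,\infty)$. Put $a=2-2H$ and $\tilde f(\xi)=e^{H\xi}f(e^\xi)$, and define $\tilde\varphi$ likewise. Up to the factor $H(2H-1)$, formula \eqref{cov} turns the variances and the covariance into convolution forms in $\tilde f,\tilde\varphi$. Their kernels are, respectively,
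\[
k_0(\xi)=|2\sinh(\xi/2)|^{-a},\qquad k_1(\xi)=(2\cosh(\xi/2))^{-a},
\]
and both are integrable. With $z=a/2+\mathrm i\omega$, the beta integral and the reflection formula give
\begin{align*}
\hat k_1(\omega)&=\int_0^\infty\frac{t^{z-1}\,dt}{(1+t)^a}=\frac{|\Gamma(z)|^2}{\Gamma(a)},\\
\hat k_0(\omega)&=\int_0^\infty\frac{t^{z-1}\,dt}{|1-t|^a}
=2\operatorname{Re}\frac{\Gamma(z)\Gamma(1-a)}{\Gamma(1-\bar z)}
=\frac2\pi\Gamma(1-a)|\Gamma(z)|^2\sin\frac{\pi a}2\cosh(\pi\omega).
\end{align*}
Thus $\hat k_1/\hat k_0=\cos(\pi a/2)/\cosh(\pi\omega)=\rho/\cosh(\pi\omega)$. The first claim follows from Plancherel's theorem and the Cauchy--Schwarz inequality. The function $\tilde f_L$ is the indicator of an interval of length $L$. Its two convolution forms, divided by $L$, converge to $\hat k_0(0)$ and $\hat k_1(0)$. This gives the second claim.
\end{proof}

Nelson's theorem \cite{Nel}, see \cite[Chapter 5]{Jan}, has the following two-function form. Suppose that all correlations between two subspaces of a Gaussian space are at most $\rho$ in modulus. Then $\E|FG|\le\|F\|_{L^{1+\rho}}\|G\|_{L^{1+\rho}}$ whenever $F$ is measurable with respect to the first subspace and $G$ with respect to the second. We apply this to $|F|^{p_H}$ and $|G|^{p_H}$ and obtain
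\begin{equation}\label{hyper}
\|FG\|_{L^{p_H}}\le\|F\|_{L^2}\|G\|_{L^2}
\end{equation}
if $G$ is $\mathcal F_s$-measurable and $F$ depends only on the increments after $s$.

Next, fix $0<s<T<\infty$ and decompose, in $\mathcal C[s,T]$,
\begin{equation}\label{MR}
W-W(s)=M+R,\qquad M:=\E[W-W(s)\mid\mathcal F_s].
\end{equation}
Both terms are centered Gaussian, and $R$ is independent of $\mathcal F_s$. The support of a centered Gaussian measure on a separable Banach space is a closed linear subspace \cite{Bog}. In particular, the support of $R$ contains $0$.

\begin{lemma}\label{lem:supp}
The law of $M$ has full support in $\mathcal C[s,T]$. Consequently, the same is true for $W-W(s)$.
\end{lemma}

\begin{proof}
Let $Y=\int\varphi\,dW_i$ with $\varphi\in C_c^\infty(0,s)$. Every continuous linear functional vanishing on the support of $M$ vanishes at $\E[MY]$, so this path lies in the support. It equals $\E[(W-W(s))Y]$. By \eqref{cov}, only its $i$th component is nonzero, with derivative
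\[
K\varphi(t)=H(2H-1)\int_0^s(t-\sigma)^{2H-2}\varphi(\sigma)\,d\sigma .
\]
It is therefore enough to show that the functions $K\varphi$ are uniformly dense in the continuous functions on $[s,T]$.

Let a finite signed measure $\mu$ on $[s,T]$ annihilate all of them. Then $\int(t-\sigma)^{2H-2}\mu(dt)=0$ for $\sigma\in(0,s)$. Differentiating at $\sigma=s/2$ yields $\int(t-s/2)^{2H-2-j}\mu(dt)=0$ for all integers $j\ge0$. Polynomials in $(t-s/2)^{-1}$ are uniformly dense on $[s,T]$, so $\mu=0$. The last assertion holds because $R$ is independent of $M$ and has $0$ in its support.
\end{proof}

\section{Setting and adapted controls}\label{sec:set}

We consider the system of \cite{JR} with zero initial state,
\begin{equation}\label{sys}
dx(t)=[Ax(t)+Bu(t)]\,dt+\sum_{i=1}^qN_ix(t)\circ dW_i(t),\qquad x(0)=0,\qquad y(t)=Cx(t),
\end{equation}
where $A,N_i\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{\ell\times n}$. An \emph{adapted control} is a progressively measurable process with $\|u\|_{L^2_T}^2:=\E\int_0^T|u(t)|^2dt<\infty$. For $T\in(0,\infty]$, the \emph{gain} is
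\[
\gamma_T:=\sup\big\{\|y\|_{L^2_T}:\ u\text{ adapted},\ \|u\|_{L^2_T}\le1\big\}\in[0,\infty].
\]
It is nondecreasing in $T$.

Let $\Phi^w(t,s)$ be the fundamental solution of \eqref{sys} with $W$ replaced by a path $w$. We write $\Phi=\Phi^W$ and $\Phi(t)=\Phi(t,0)$. By \cite[Proposition 4.1 and Lemma 4.2]{JR},
\begin{equation}\label{voc}
x(t)=\int_0^t\Phi(t,s)Bu(s)\,ds,\qquad\Phi(t,s)\overset d=\Phi(t-s).
\end{equation}
The Gramians are
\[
P_T=\E\int_0^T\Phi(t)BB^\top\Phi(t)^\top dt,\qquad Q_T=\E\int_0^T\Phi(t)^\top C^\top C\Phi(t)\,dt.
\]
Their limits as $T\to\infty$, if they exist, are the infinite Gramians $P$ and $Q$.

Let $\mathcal G$ be the group generated by the matrices $e^{\theta N_i}$, $\theta\in\R$, $i=1,\dots,q$. A fast shift of the driver applies any element of $\mathcal G$ to the state.

\begin{lemma}\label{lem:pulse}
Given $g\in\mathcal G$ and a time $\tau$, there are piecewise linear paths $h_\epsilon$, zero before $\tau$ and constant after $\tau+\epsilon$, with the following property. For every $\alpha$-H\"older path $w$, we have $\Phi^{w+h_\epsilon}(\tau+\epsilon,\tau)\to g$ as $\epsilon\to0$, and $\Phi^{w+h_\epsilon}$ stays bounded on $[\tau,\tau+\epsilon]^2$.
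\end{lemma}

\begin{proof}
By the definition of $\mathcal G$, there is a piecewise linear $\eta\in\mathcal C[0,1]$ such that the solution of $d\Psi=\sum_iN_i\Psi\,d\eta_i$, $\Psi(0)=I$, ends at $g$. Put $h_\epsilon(\tau+\epsilon t)=\eta(t)$ for $t\in[0,1]$. After rescaling $[\tau,\tau+\epsilon]$ to $[0,1]$, the matrix driver of $\Phi^{w+h_\epsilon}$ is
\[
\epsilon At+\sum_iN_i\big(\eta_i(t)+w_i(\tau+\epsilon t)-w_i(\tau)\big).
\]
It converges to $\sum_iN_i\eta_i$ in the $\alpha$-H\"older norm. Continuity in the driver gives both claims.
\end{proof}

A \emph{pulse sequence} $\mathbf g$ on $[s,T]$ consists of finitely many deterministic times $\tau_j\in(s,T)$ and matrices $g_j\in\mathcal G$. For $w\in\mathcal C[s,T]$ and a deterministic input $f\in L^2([s,T];\R^m)$, start \eqref{sys} from $x(s)=0$, drive it by $w$ and $f$, and multiply the state by $g_j$ at time $\tau_j$. We denote the resulting output by $y_f^{w,\mathbf g}$, and by $y_f^w$ if there are no pulses.

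\begin{proposition}\label{prop:select}
Let $0<s<T<\infty$ and $\gamma_T<\infty$, and let $R$ be as in \eqref{MR}. For all deterministic $h\in\mathcal C[s,T]$, inputs $f$ and pulse sequences $\mathbf g$,
\begin{equation}\label{select}
\E\int_s^T|y_f^{h+R,\mathbf g}(t)|^2dt\le\gamma_T^2\int_s^T|f(t)|^2dt.
\end{equation}
\end{proposition}

\begin{proof}
Suppose first that there are no pulses. Denote the left side by $J(h)$ and the right side by $c$. By Fatou's lemma, $J$ is lower semicontinuous, so $\mathcal O=\{J>c\}$ is open. If $\mathcal O$ is nonempty, then $\mathbb P(M\in\mathcal O)>0$ by Lemma \ref{lem:supp}. The control $u=1_{\{M\in\mathcal O\}}1_{(s,T]}f$ is adapted, and its output on $[s,T]$ is $1_{\{M\in\mathcal O\}}y_f^{M+R}$. Independence of $M$ and $R$ gives
\[
\|y\|_{L^2_T}^2=\E\big[1_{\{M\in\mathcal O\}}J(M)\big]>c\,\mathbb P(M\in\mathcal O)=\gamma_T^2\|u\|_{L^2_T}^2,
\]
a contradiction.

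For general $\mathbf g$, let $h_\epsilon$ be the sum of the paths of Lemma \ref{lem:pulse} for the individual pulses. The contribution of $f$ during the pulse intervals tends to zero, because the fundamental solutions stay bounded there. Hence $y_f^{h+h_\epsilon+R}(t)\to y_f^{h+R,\mathbf g}(t)$ for every path $R$ and every $t$ other than the pulse times. Fatou's lemma yields \eqref{select}.
\end{proof}

\section{Gramians and dominant subspaces}\label{sec:gram}

We now determine the moments in which \eqref{JR} survives.

\begin{theorem}\label{thm:p}
Let $H\in(1/2,1)$ and $0<T<\infty$.
\begin{itemize}
\item[(i)] If $1\le p\le p_H$, then every system \eqref{sys} and every adapted control satisfy
\begin{equation}\label{Lp}
\sup_{t\in[0,T]}\|y(t)\|_{L^p}\le\big(\tr(CP_TC^\top)\big)^{1/2}\|u\|_{L^2_T}.
\end{equation}
In particular, $\|\langle x(t),v\rangle\|_{L^p}^2\le v^\top P_Tv\,\|u\|_{L^2_T}^2$ for all $v\in\R^n$ and $t\le T$.
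\item[(ii)] If $p>p_H$ and $K>0$, then there are a system with $q=m=1$ and $\|A\|,\|N_1\|,\|B\|\le1$, a unit vector $v$ and an adapted control such that
\[
\|\langle x(T),v\rangle\|_{L^p}^2>K\,v^\top P_Tv\,\|u\|_{L^2_T}^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) It suffices to take $p=p_H$. The matrix $\Phi(t,s)$ depends only on the increments after $s$, and $u(s)$ is $\mathcal F_s$-measurable. By Minkowski's inequality, \eqref{hyper} and \eqref{voc},
\[
\|y(t)\|_{L^p}\le\int_0^t\big(\E\|C\Phi(t-s)B\|_F^2\big)^{1/2}\|u(s)\|_{L^2}\,ds .
\]
The Cauchy--Schwarz inequality in $s$ gives \eqref{Lp}.

(ii) We may assume $p_H<p\le2$. Since $p(1+\rho)>2$, we can fix $\epsilon\in(0,\rho)$ with
\begin{equation}\label{Lambda}
\Lambda:=\frac{p^2}4-\Big(1-\frac{p(\rho-\epsilon)}2\Big)^2-\frac p2\log(1+\epsilon)>0.
\end{equation}
Let $s=T/2$. For a polynomial $f$ and $\eta\in(0,s)$, put
\[
X_\sigma=\int_\sigma^Tf(t-\sigma)\,dW(t),\qquad X=\frac1\eta\int_s^{s+\eta}X_\sigma\,d\sigma .
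\]
We claim that $f$, $\eta$ and an $\mathcal F_s$-measurable Wiener integral $Y$ can be chosen so that
\begin{equation}\label{choice}
\Var X=\Var Y=1,\qquad\rho':=\E XY\ge\rho-\epsilon,\qquad\sup_{t\le T}\Var\int_0^tf\,dW\le1+\epsilon .
\end{equation}
Start with the two integrals of Lemma \ref{lem:angle} for a large $L$, and let $Y$ be the normalized second one. Since $f_L\ge0$, the variance of $\int_0^tf_L\,dW$ is nondecreasing in $t$, and it is constant for $t\ge s$. Now approximate $f_L$ by a polynomial $f$ in $L^2[0,T]$. Then take $\eta$ small, using that $\sigma\mapsto X_\sigma$ is continuous in $L^2(\Omega)$. A final normalization of $f$ gives \eqref{choice}.

Let $D=1+\deg f$, let $k$ be even, and let $\delta>0$. For a starting time $\sigma$, put $\zeta(t)=\int_\sigma^tf(\tau-\sigma)\,dW(\tau)$ and
\[
z_{ij}(t)=\delta^{i+Dj}(t-\sigma)^i\zeta(t)^j,\qquad i,j\ge0,\quad i+Dj\le Dk .
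\]
Writing $f(t)=\sum_{l<D}f_lt^l$, the chain rule gives
\[
dz_{ij}=\delta\,i\,z_{i-1,j}\,dt+j\sum_{l<D}\delta^{D-l}f_l\,z_{i+l,j-1}\circ dW .
\]
This is a closed linear system whose coefficients $A,N_1$ do not depend on $\sigma$. Their norms are at most one for small $\delta$. Let $B$ and $v$ be the unit vectors with indices $(0,0)$ and $(0,k)$. Then $\Phi(t,\sigma)B=(z_{ij}(t))$. By \eqref{choice} and Stirling's formula,
\begin{equation}\label{PT}
\delta^{-2Dk}\,v^\top P_Tv\le T(1+\epsilon)^k(2k-1)!!=(1+\epsilon)^k(2k/e)^ke^{o(k)}.
\end{equation}

Choose $U=\exp(\sqrt{k/2}\,Y-k/2)$ and $u=\eta^{-1/2}U1_{(s,s+\eta]}$. This control is adapted, and $\|u\|_{L^2_T}=1$. As $k$ is even, Jensen's inequality yields
\[
\delta^{-Dk}\langle x(T),v\rangle=\eta^{-1/2}U\int_s^{s+\eta}X_\sigma^k\,d\sigma\ge\eta^{1/2}UX^k\ge0.
\]
A Gaussian change of measure shows that
\begin{align*}
\E|UX^k|^p&=e^{k(p^2/4-p/2)}\,\E\Big|X+\frac{p\rho'}2\sqrt{2k}\Big|^{pk}\\
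&\ge e^{k(p^2/4-p/2)}(2k)^{pk/2}\,\mathbb P\Big(X\ge\Big(1-\frac{p\rho'}2\Big)\sqrt{2k}\Big)\\
&=(2k/e)^{pk/2}\exp\Big(k\Big[\frac{p^2}4-\Big(1-\frac{p\rho'}2\Big)^2\Big]+o(k)\Big).
\end{align*}
Note that $f$ and $\eta$ do not depend on $k$. Together with \eqref{Lambda} and \eqref{PT}, we obtain
\[
\E|\langle x(T),v\rangle|^p\ge e^{\Lambda k+o(k)}(v^\top P_Tv)^{p/2}.
\]
Since $v^\top P_Tv>0$, the claim follows for large $k$.
\end{proof}

\begin{remark}
Let $y_r$ be the output of a ROM of the form \eqref{sys}, with input and output matrices $B_r,C_r$ and fundamental solution $\Phi_r$. Applying \eqref{Lp} to the difference of the two systems gives, for all adapted controls,
\[
\sup_{t\le T}\|y(t)-y_r(t)\|_{L^{p_H}}\le\Big(\int_0^T\E\|C\Phi(t)B-C_r\Phi_r(t)B_r\|_F^2\,dt\Big)^{1/2}\|u\|_{L^2_T}.
\]
For the value $H=3/4$ used in the experiments of \cite{JR}, the optimal exponent is $p_H=4-2\sqrt2\approx1.17$.
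\end{remark}

\section{Model reduction in mean square}\label{sec:mor}

Theorem \ref{thm:p}\,(ii) uses systems of growing order. For a fixed system and $p<2$, H\"older's inequality and \eqref{growth} still bound $\sup_{t\le T}\|y(t)\|_{L^p}$ by a multiple of $\|u\|_{L^2_T}$. We show that this is no longer true for $p=2$.

\subsection{Systems with a finite gain}

A \emph{word} is a finite, possibly empty, product of the matrices $A,N_1,\dots,N_q$. The system is \emph{minimal} if the columns of the matrices $VB$ span $\R^n$ as $V$ ranges over all words, and the same holds for the rows of the matrices $CV$. Every system has a \emph{minimal part}. It is obtained by restricting to the span of the columns of all $VB$ and then factoring out the common kernel of all $CV$. Both subspaces are invariant under $A$ and the $N_i$. Hence the minimal part has the same output and the same products $CVB$; compare the exact reduction in \cite{RR}.

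\begin{theorem}\label{thm:rigid}
Let $H\in(1/2,1)$ and $0<T<\infty$, and let \eqref{sys} be minimal. Then $\gamma_T<\infty$ if and only if there is a positive definite matrix $X$ with
\begin{equation}\label{skew}
N_i^\top X+XN_i=0,\qquad i=1,\dots,q.
\end{equation}
\end{theorem}

\begin{proof}
Under \eqref{skew}, uncontrolled solutions satisfy $d(x^\top Xx)=2x^\top XAx\,dt$. Hence $\Phi(t,s)$ is bounded by a deterministic constant for $0\le s\le t\le T$, and $\gamma_T<\infty$ by \eqref{voc}.

Conversely, let $\gamma_T<\infty$ and fix $0<s<\tau<T$. For $h\in\mathcal C[s,T]$ and an input $f$ supported in $[s,\tau]$, define a positive semidefinite quadratic form on $\R^{n\times n}$ by
\[
\mathfrak q_{h,f}(G)=\E\int_\tau^T\Big|C\Phi^{h+R}(t,\tau)\,G\int_s^\tau\Phi^{h+R}(\tau,\sigma)Bf(\sigma)\,d\sigma\Big|^2dt .
\]
It is finite by \eqref{growth}. Proposition \ref{prop:select}, with a single pulse at $\tau$, shows that each of these forms is bounded on $\mathcal G$.

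Suppose that all of them vanish at some matrix $G$. The quantity under the expectation is a continuous function of $R$, and $0$ is in the support of $R$. Since $f$ is arbitrary, we obtain
\[
C\Phi^h(t,\tau)\,G\,\Phi^h(\tau,\sigma)B=0\qquad\text{for all }h\text{ and }s\le\sigma\le\tau\le t\le T.
\]
With piecewise linear $h$, this becomes
\[
Ce^{t_1F_1}\cdots e^{t_jF_j}\,G\,e^{t_{j+1}F_{j+1}}\cdots e^{t_lF_l}B=0
\]
for arbitrary $F_1,\dots,F_l\in\{A,A+N_1,\dots,A+N_q\}$ and all small $t_1,\dots,t_l\ge0$. Differentiate once in each variable at zero and take linear combinations. This gives $CVGV'B=0$ for all words $V,V'$, so $G=0$ by minimality.

The kernels of the forms are subspaces with trivial intersection. Therefore a finite sum of the forms is positive definite, and $\mathcal G$ is bounded. Its closure is a compact group. Let $X=\int g^\top g\,dg$, where $dg$ is the Haar measure of this group. Then $X$ is positive definite and $e^{\theta N_i^\top}Xe^{\theta N_i}=X$. Differentiation at $\theta=0$ gives \eqref{skew}.
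\end{proof}

\subsection{A lower bound for the reduced order}

By a ROM of order $r$, we mean any system of the form \eqref{sys} with state space $\R^r$, driven by the same $W$ and $u$. Its coefficients $A_r,N_{i,r},B_r,C_r$ are arbitrary. In particular, they need not come from a projection, and they may contain corrections such as the one proposed in \cite{JR} for $H=1/2$.

\begin{theorem}\label{thm:rom}
Let $H\in(1/2,1)$ and $T\in(0,\infty]$, and let \eqref{sys} be minimal. Let $N=\sum_ic_iN_i$ with $c_i\in\R$. Denote by $\nu$ the dimension of the span of all complex eigenvectors of $N$ with eigenvalues in $\mathrm i\R$. Then every ROM of order $r<n-\nu$ satisfies
\[
\sup\big\{\|y-y_r\|_{L^2_T}:\ u\text{ adapted},\ \|u\|_{L^2_T}\le1\big\}=\infty .
\]
In particular, if some $N_i$ has no eigenvalue in $\mathrm i\R$, this holds for every $r<n$.
\end{theorem}

\begin{proof}
We may assume $T<\infty$. The error $y-y_r$ is the output of the system with coefficients
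\[
\begin{bmatrix}A&0\\0&A_r\end{bmatrix},\qquad
\begin{bmatrix}N_i&0\\0&N_{i,r}\end{bmatrix},\qquad
\begin{bmatrix}B\\B_r\end{bmatrix},\qquad
\begin{bmatrix}C&-C_r\end{bmatrix}.
\]
Suppose that its gain is finite. Let $N_e$ be the combination, with coefficients $c_i$, of the noise matrices of its minimal part. By Theorem \ref{thm:rigid}, $N_e$ is similar to a skew-symmetric matrix. Hence its minimal polynomial $\chi$ has only simple roots, all in $\mathrm i\R$. If the minimal part has order zero, take $\chi=1$.

Put $N_r=\sum_ic_iN_{i,r}$. Passing to the minimal part preserves the products of the output matrix, a word and the input matrix. Therefore $\chi(N_e)=0$ implies
\[
CV\chi(N)V'B=C_rV_r\chi(N_r)V_r'B_r
\]
for all words $V,V'$, where $V_r,V_r'$ are the same words in the reduced coefficients. Arrange both sides as block matrices indexed by $(V,V')$. By minimality, the left one has the rank of $\chi(N)$. The right one has rank at most $r$. Finally, the complex kernel of $\chi(N)$ is spanned by eigenvectors with eigenvalues in $\mathrm i\R$. Thus $r\ge\operatorname{rank}\chi(N)\ge n-\nu$.
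\end{proof}

\begin{example}
Consider the heat equation of \cite[Section 6.2]{JR} with $H>1/2$ and nonzero noise intensity. The noise multiplies the solution by a function of strict sign. Its Galerkin matrix $N_1$ in an orthonormal basis is therefore symmetric and definite. The noise matrix of the minimal part only has eigenvalues of $N_1$, so $\nu=0$. If $n_0$ is the order of the minimal part, then the best possible error gain is zero for $r\ge n_0$ and infinite for $r<n_0$. This holds however fast the eigenvalues of the Gramians decay. It does not conflict with the small errors reported in \cite{JR}, which are first moments for a deterministic control.
\end{example}

\section{The infinite time horizon}\label{sec:inf}

Theorem \ref{thm:rigid} leaves the systems with skew-symmetric noise. If also $A+A^\top\le0$, then $\|\Phi^w(t,s)\|\le1$ for every path $w$ and all $t\ge s$. One might hope for a bounded real lemma in this class, at least if $P$ and $Q$ exist. The next theorem excludes every decidable criterion.

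A configuration of a Turing machine consists of a state, a head position and arbitrary contents of the two-sided infinite tape. The machine is \emph{mortal} if it halts from every configuration. Hooper \cite{Hoo} proved that mortality is undecidable.

\begin{theorem}\label{thm:und}
From a Turing machine, one can compute a system \eqref{sys} with rational coefficients and
\[
q=2,\qquad m=\ell=1,\qquad C=B^\top,\qquad A+A^\top\le0,\qquad N_i=-N_i^\top,
\]
such that the following holds for every $H\in(1/2,1)$.
\begin{itemize}
\item[(i)] $\E\|\Phi(t)\|^2\to0$ as $t\to\infty$, and the infinite Gramians $P$ and $Q$ exist.
\item[(ii)] $\gamma_\infty<\infty$ if and only if the machine is mortal.
\end{itemize}
Hence, for each fixed $H\in(1/2,1)$, no algorithm decides whether $\gamma_\infty<\infty$, even among the systems of this form that satisfy \emph{(i)}.
\end{theorem}

The order $n$ is part of the input. We first embed switched systems into \eqref{sys} and then encode Turing machines in the form that this embedding requires.

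\subsection{Switching by means of the noise}

Let $k\ge3$ and $b\in\R^d$. Let $A_1,\dots,A_k\in\R^{d\times d}$ satisfy $A_j+A_j^\top\le0$ and $A_k=-I$. Consider
\begin{equation}\label{sw}
\dot\xi(t)=\sum_{j=1}^k\lambda_j(t)A_j\xi(t),\qquad\lambda_j\ge0\text{ measurable},\quad\sum_j\lambda_j=1 .
\end{equation}
A solution on $[0,\infty)$ is \emph{lossless} if $|\xi(t)|$ is a positive constant. The role of such solutions in stability theory is well known, see \cite{BJN,GO}.

Our state space is $\R^k\otimes\R^k\otimes\R^d$. Its elements are $k\times k$ arrays $x=(x_{ij})$ with entries in $\R^d$. The group $SO(k)$ acts orthogonally on it by $\pi(O)=O\otimes O\otimes I_d$. Choose $S_1,S_2$ that generate the Lie algebra $\mathfrak{so}(k)$. Such a pair exists because this algebra is semisimple \cite{Kur}. Generating is an open condition that can be checked by linear algebra, so a rational pair can be found by search. Define
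\begin{equation}\label{emb}
\begin{gathered}
(Ax)_{jj}=A_jx_{jj},\qquad(Ax)_{ij}=-x_{ij}\quad(i\ne j),\\
N_i=(S_i\otimes I_k+I_k\otimes S_i)\otimes I_d\quad(i=1,2),\qquad B=C^\top=\sum_{j=1}^ke_j\otimes e_j\otimes b .
\end{gathered}
\end{equation}
Then $A+A^\top\le0$, the $N_i$ are skew-symmetric, and $\pi(O)B=B$ for all $O\in SO(k)$. One-parameter subgroups whose generators generate the Lie algebra of a connected Lie group generate that group \cite{JS}. Thus $\mathcal G=\pi(SO(k))$.

\begin{proposition}\label{prop:emb}
For every $H\in(1/2,1)$, system \eqref{emb} has the following properties.
\begin{itemize}
\item[(i)] $\E\|\Phi(t)\|^2\le c_1\exp(-c_2t^{2-2H})$ for some $c_1,c_2>0$.
\item[(ii)] If \eqref{sw} has no lossless solution, then $\gamma_\infty<\infty$.
\item[(iii)] If \eqref{sw} has a lossless solution with $b^\top\xi\equiv1$, then $\gamma_T\ge(T-1)/(2|\xi(0)|^2)$ for all $T\in(1,\infty)$.
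\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $O\in SO(k)$ be a signed cyclic permutation matrix. The map $(e^{A/k}\pi(O))^k$ permutes the entries of an array and applies contractions to them. Each diagonal entry visits position $(k,k)$, and off-diagonal entries stay off the diagonal. Hence the norm of this map is at most $e^{-1/k}$. Dropping the rightmost factor $\pi(O)$ does not change the norm. Lemma \ref{lem:pulse} therefore provides a path $h$ with $\|\Phi^h(1,0)\|<1$. By Lemma \ref{lem:supp} and the stationarity of the increments, $\kappa:=1-\E\|\Phi(1)\|>0$.

For an integer $J\ge1$, put
\[
F(w)=\sum_{j=0}^{J-1}\big(1-\|\Phi^w(j+1,j)\|\big).
\]
Then $\|\Phi(J)\|\le e^{-F(W)}$ and $\E F(W)=\kappa J$. A path $h$ in the Cameron--Martin space $\mathcal H$ has the form $h=\E[WY]$ with $\|Y\|_{L^2}=\|h\|_{\mathcal H}$. Applying \eqref{sup} to step functions with values $\pm1$ shows that each $h_i$ has total variation at most $J^H\|h\|_{\mathcal H}$ on $[0,J]$. All fundamental solutions are contractions, and
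\[
\Phi^{w+h}(t,s)-\Phi^w(t,s)=\sum_i\int_s^t\Phi^w(t,\tau)N_i\Phi^{w+h}(\tau,s)\,dh_i(\tau).
\]
Hence $|F(w+h)-F(w)|\le L\|h\|_{\mathcal H}$ with $L=(\|N_1\|+\|N_2\|)J^H$. For such a function, Gaussian concentration \cite[Section 4.5]{Bog} gives $\mathbb P(|F(W)-\E F(W)|>a)\le2e^{-a^2/(2L^2)}$. With $a=\kappa J/2$, we find
\[
\E\|\Phi(J)\|^2\le e^{-\kappa J}+2e^{-cJ^{2-2H}}
\]
for some $c>0$. Since $\|\Phi(t)\|$ is nonincreasing, (i) follows.

(ii) There are $t_0>0$ and $\theta<1$ such that $|\xi(t_0)|\le\theta|\xi(0)|$ for all solutions of \eqref{sw}. Otherwise, there would be solutions with $|\xi_\nu(0)|=1$ and $|\xi_\nu(\nu)|\ge1-1/\nu$ for $\nu=1,2,\dots$ A subsequence would converge locally uniformly, with weights converging weak$^*$, to a lossless solution. Thus the solutions of \eqref{sw} decay exponentially, uniformly in the weights. For small $\mu>0$,
\[
|\xi_0|_*:=\sup\{e^{\mu t}|\xi(t)|:\ t\ge0,\ \xi\text{ solves \eqref{sw}},\ \xi(0)=\xi_0\}
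\]
is a norm with $|e^{tA_j}\xi_0|_*\le e^{-\mu t}|\xi_0|_*$. On arrays, define the norm
\[
\|x\|_*=\max_{v,v'\in\R^k,\ |v|=|v'|=1}\Big|\sum_{i,j}v_iv'_jx_{ij}\Big|_* .
\]
It is invariant under $\mathcal G$. For diagonal $x$, it equals $\max_j|x_{jj}|_*$, because $\sum_j|v_jv_j'|\le1$.

The right derivative of $\|e^{tA}x\|_*$ at $t=0$ is
\[
\delta(x)=\inf_{t>0}\frac{\|x+tAx\|_*-\|x\|_*}t .
\]
This function is upper semicontinuous and bounded on the unit sphere. For diagonal $x$, we have $\delta(x)\le-\mu\|x\|_*$. Hence the compact set $\{|x|=1,\ \delta(x)\ge-\frac\mu2\|x\|_*\}$ contains no diagonal array. Since
\[
\langle x,Ax\rangle\le-\sum_{i\ne j}|x_{ij}|^2,
\]
the left side has a negative maximum on that set, if the set is nonempty. For large $K$, the function $K\langle x,Ax\rangle+\delta(x)$ is therefore bounded above by a negative constant on the whole unit sphere.

It follows that the norm $\mathcal V(x)=K|x|+\|x\|_*$ satisfies $\mathcal V(e^{tA}x)\le e^{-\mu't}\mathcal V(x)$ for some $\mu'>0$. As $\mathcal V$ is invariant under $\mathcal G$, the Lie--Trotter formula gives the same estimate for $A+c_1N_1+c_2N_2$ with arbitrary real $c_1,c_2$. Thus
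\[
\mathcal V(\Phi^w(t,s)x)\le e^{-\mu'(t-s)}\mathcal V(x)
\]
for piecewise linear $w$, and by density for almost every path of $W$. Young's convolution inequality in \eqref{voc} yields $\gamma_\infty<\infty$.

(iii) The gain $\gamma_T$ is finite because $\|\Phi(t,s)\|\le1$. We use Proposition \ref{prop:select} with $s=1$, $h=0$ and $f\equiv1$. Shift the lossless solution and its weights so that they start at time $1$. For $O\in SO(k)$, write $A^O=\pi(O)^{-1}A\pi(O)$, and define $N_i^O$ likewise.

\emph{Choice of the pulses.} Let $\mathcal D$ be the group of diagonal sign matrices in $SO(k)$. For $D\in\mathcal D$, the map $\pi(D)$ multiplies $x_{ij}$ by $D_{ii}D_{jj}$, so it commutes with $A$. Since $k\ge3$, the average of $D_{ii}D_{jj}$ over $\mathcal D$ is zero for $i\ne j$. The average of $DSD$ therefore vanishes for every skew-symmetric $S$. Choose signed permutation matrices $O_j\in SO(k)$ with $O_je_1=\pm e_j$. Then
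\[
\frac1{|\mathcal D|}\sum_{D\in\mathcal D}\big(A^{DO_j},N_1^{DO_j},N_2^{DO_j}\big)=\big(A^{O_j},0,0\big).
\]
Split $[1,T]$ into $\nu$ equal intervals. On each such interval $I$, let the step function $O^\nu(t)$ take the value $DO_j$ for a time $|\mathcal D|^{-1}\int_I\lambda_j$, for every pair $(D,j)$. As $\nu\to\infty$,
\begin{equation}\label{weak}
A^{O^\nu(\cdot)}\rightharpoonup\bar A(\cdot):=\sum_j\lambda_j(\cdot)A^{O_j},\qquad N_i^{O^\nu(\cdot)}\rightharpoonup0\qquad\text{weak$^*$ in }L^\infty[1,T].
\end{equation}
At each jump time $\tau$, apply the pulse $\pi(O^\nu(\tau+)O^\nu(\tau-)^{-1})$. If $x$ is the pulsed state with driver $R$, then $x_\nu=\pi(O^\nu)^{-1}x$ is continuous. Since $B$ is invariant, the output equals $B^\top x_\nu$, and
\[
dx_\nu=(dZ_\nu)x_\nu+B\,dt,\qquad Z_\nu(t)=\int_1^tA^{O^\nu(\tau)}d\tau+\sum_i\int_1^tN_i^{O^\nu(\tau)}dR_i(\tau).
\]

\emph{Removal of the noise.} The first integral is uniformly Lipschitz and converges uniformly by \eqref{weak}. It therefore converges in $\mathcal C[1,T]$. The entries of the other integrals have the form $\int\varphi_\nu\,dR_i$, where the $\varphi_\nu$ are uniformly bounded deterministic step functions with $\varphi_\nu\rightharpoonup0$. Since $M$ and $R$ are independent,
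\[
\Var\int_a^t\varphi_\nu\,dR_i\le\Var\int_a^t\varphi_\nu\,dW_i .
\]
The right side is at most $c(t-a)^{2H}$ by \eqref{sup}. It tends to zero by \eqref{cov}, because the kernel is integrable and $\varphi_\nu\otimes\varphi_\nu\rightharpoonup0$. These Gaussian processes are tight in $\mathcal C[1,T]$ by Kolmogorov's criterion, so they converge to zero in probability in that space.

Consequently, $x_\nu$ converges uniformly in probability to the deterministic solution of
\[
\dot{\bar x}=\bar A(t)\bar x+B,\qquad\bar x(1)=0.
\]
Fatou's lemma along a subsequence and \eqref{select} give $\int_1^T|B^\top\bar x|^2dt\le\gamma_T^2(T-1)$. Since $\bar A+\bar A^\top\le0$, we conclude that
\begin{equation}\label{passive}
\tfrac12|\bar x(T)|^2\le\int_1^TB^\top\bar x\,dt\le\gamma_T(T-1).
\end{equation}

\emph{Growth of the state.} The matrix $A^{O_j}$ acts on the entry $(1,1)$ as $A_j$. Hence $\Xi=e_1\otimes e_1\otimes\xi$ solves $\dot\Xi=\bar A\Xi$. Its norm is constant and $\bar A+\bar A^\top$ is semidefinite, so $(\bar A+\bar A^\top)\Xi=0$ almost everywhere. Therefore
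\[
\frac d{dt}\langle\bar x,\Xi\rangle=\langle B,\Xi\rangle=b^\top\xi=1,
\]
and $|\bar x(T)|\ge(T-1)/|\Xi|$. Inserting this into \eqref{passive} proves (iii).
\end{proof}

\begin{example}
Take $k=3$, $d=1$, $b=1$, $A_1=0$ and $A_2=A_3=-1$. Let $S_1,S_2$ generate the rotations about two coordinate axes. Then $\xi\equiv1$ is lossless. Thus \eqref{emb} is a mean square asymptotically stable system of order $9$ whose Gramians $P$ and $Q$ exist, while $\gamma_T\ge(T-1)/2$ for every $H\in(1/2,1)$. By \cite{HP}, this cannot happen for $H=1/2$.
\end{example}

\subsection{Encoding a Turing machine}

The remaining step is deterministic and auxiliary. It starts from the standard representation of a Turing machine by a piecewise affine map \cite{BBKPT,Moo}. We include a proof because Proposition \ref{prop:emb} requires dissipative matrices and the normalization $b^\top\xi\equiv1$.

\begin{lemma}\label{lem:tm}
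From a Turing machine, one can compute $k\ge3$ and rational matrices $A_1,\dots,A_k$ with $A_j+A_j^\top\le0$ and $A_k=-I$ such that the following holds. If the machine is mortal, then \eqref{sw} has no lossless solution. Otherwise, it has a lossless solution whose first component is identically one.
\end{lemma}

\begin{proof}
\emph{A piecewise affine map.} Let the states be $1,\dots,J$ and the symbols $0,\dots,\nu-1$. The maps $\psi_\sigma(t)=(2\sigma+t)/(2\nu)$ send $[0,1]$ onto disjoint closed subintervals. Suppose that in state $j$ the machine reads $\sigma$, writes $\sigma''$ and enters state $j'$. For every symbol $\sigma'$ and $t,t'\in[0,1]$, put
\[
\phi\big(j/J,\psi_{\sigma'}(t'),\psi_\sigma(t)\big)=
\begin{cases}
\big(j'/J,\ \psi_{\sigma''}\psi_{\sigma'}(t'),\ t\big)&\text{for a move to the right},\\
\big(j'/J,\ t',\ \psi_{\sigma'}\psi_{\sigma''}(t)\big)&\text{for a move to the left}.
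\end{cases}
\]
This defines a partial map of $[0,1]^3$ that is rational and affine on each of finitely many disjoint boxes.

Encode a half-tape $\sigma_0\sigma_1\dots$ by $\lim_i\psi_{\sigma_0}\cdots\psi_{\sigma_i}(0)$, where the right half includes the scanned cell. A non-halting configuration then gives an infinite orbit of $\phi$. Conversely, decode $t\in[0,1]$ by inverting the maps $\psi_\sigma$ as long as possible and padding with zeros. The word of $\psi_\sigma(t)$ is $\sigma$ followed by the word of $t$. Hence every step of $\phi$ decodes to a step of the machine. So $\phi$ has an infinite orbit if and only if the machine is not mortal.

\emph{Continuous time.} Let $\zeta=(\theta,z,z')\in\R^2\times\R^3\times\R^3$. Let $\Lambda_1,\dots,\Lambda_4$ be the parts of $\{1\le|\theta_1|+|\theta_2|\le2\}$ in the four closed quadrants, in counterclockwise order. We define finitely many modes $l$, each with a rational polytope $K_l=\{E_l\zeta\le\kappa_l\}$ and a rational affine vector field $F_l\zeta+g_l$. In every mode, $\dot\theta=(-\theta_2,\theta_1)$. The polytopes and the other velocities are
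\[
\begin{array}{ll}
\Lambda_1\times[0,1]^6,&(\dot z,\dot z')=(0,v),\\
\Lambda_2\times\{z\in\mathcal B,\ z'=\phi(z)\},\quad&(\dot z,\dot z')=(0,0),\\
\Lambda_3\times[0,1]^6,&(\dot z,\dot z')=(v,0),\\
\Lambda_4\times\{z'\in\mathcal B,\ z=\phi(z')\},&(\dot z,\dot z')=(0,0),
\end{array}
\]
where $v$ ranges over $\{\pm1\}^3$ and $\mathcal B$ over the boxes. A \emph{run} is a solution on $[0,\infty)$ of
\[
\dot\zeta=\sum_l\omega_l(t)(F_l\zeta+g_l)
\]
with measurable convex weights such that, almost everywhere, $\omega_l(t)>0$ implies $\zeta(t)\in K_l$.

In a run, $\theta$ is nonzero and rotates at unit speed. The second quadrant enforces $z'=\phi(z)$, the third preserves $z'$, the fourth enforces $z=\phi(z')$, and the first preserves $z$. A run thus yields an infinite orbit. Conversely, an infinite orbit yields a run with $|\theta|=1$, since a point of $[0,1]^3$ can be moved to any other along a segment in time $\pi/2$ with velocity in $[-1,1]^3$. Every run satisfies $|\zeta|^2\le10$, and the components of $\zeta$ and $\dot\zeta$ lie in $[-2,2]$.

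\emph{Linear equations.} Let $L$ be a rational bound for the moduli of the entries of all $\kappa_l-E_l\zeta$ on $[-2,2]^8$. Let $\Theta$ be the polytope of parameters $\vartheta=(\omega,\bar\zeta,\beta,c,(s_l))$, where $\omega$ is a vector of convex weights, $\bar\zeta,c\in[-2,2]^8$, $\beta\in[1,4]$, and the vectors $s_l$ have entries in $[0,L]$. For $\xi'=(a,a',Z)\in\R\times\R\times\R^8$, put
\[
\mathcal J(\vartheta)\xi'=(0,\,-c^\top Z,\,a'c).
\]
Let $\mathcal K(\vartheta)\xi'=0$ be the linear system
\begin{equation}\label{con}
Z=a\bar\zeta,\qquad a'=a\beta,\qquad a'c=\sum_l\omega_l(F_lZ+ag_l),\qquad\omega_l(a\kappa_l-E_lZ)=as_l\ \text{ for all }l .
\end{equation}
Both matrices are affine in $\vartheta$, and $\mathcal J(\vartheta)$ is skew-symmetric. Let $A_1,\dots,A_{k-1}$ be the values of
\[
\begin{bmatrix}\mathcal J(\vartheta)&-\mathcal K(\vartheta)^\top\\ \mathcal K(\vartheta)&-I\end{bmatrix}
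\]
at the vertices of $\Theta$, and let $A_k=-I$. A solution $\xi=(\xi',\xi'')$ of \eqref{sw} satisfies
\[
\tfrac12\tfrac d{dt}|\xi|^2=-(1-\lambda_k)|\xi''|^2-\lambda_k|\xi|^2 .
\]
If it is lossless, then $\lambda_k=0$ almost everywhere and $\xi''\equiv0$. Hence, for a measurable $\vartheta(t)\in\Theta$, we have $\dot\xi'=\mathcal J(\vartheta)\xi'$ and \eqref{con} almost everywhere. The component $a$ is constant. It is nonzero, since otherwise the first two equations in \eqref{con} would force $\xi'=0$. The last two equations show that $\zeta=Z/a$ is a run.

Conversely, given a run, put
\[
a=1,\quad Z=\bar\zeta=\zeta,\quad a'=\beta=\sqrt{16-|\zeta|^2},\quad c=\dot\zeta/a',\quad s_l=\omega_l(\kappa_l-E_l\zeta),\quad\xi''=0 .
\]
Then $\vartheta(t)\in\Theta$, the equations \eqref{con} hold, and $\dot\xi'=\mathcal J(\vartheta)\xi'$. A triangulation of $\Theta$ expresses $\vartheta(t)$ measurably as a convex combination of vertices. So $\xi$ is a lossless solution with first component one.
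\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:und}]
Apply construction \eqref{emb} to the matrices of Lemma \ref{lem:tm}, with $b=e_1$. The resulting coefficients are rational, computable and independent of $H$. Proposition \ref{prop:emb}\,(i) shows that $\E\|\Phi(t)\|^2$ tends to zero and is integrable, so $P$ and $Q$ exist. If the machine is mortal, then $\gamma_\infty<\infty$ by part (ii) of that proposition. Otherwise, $\gamma_\infty=\infty$ by part (iii). Hooper's theorem completes the proof.
\end{proof}

\begin{remark}
The first-order theory of the real numbers is decidable. Theorem \ref{thm:und} therefore rules out every exact test for $\gamma_\infty<\infty$ by finitely many Lyapunov equations, Riccati equations or polynomial matrix inequalities whose rational coefficients can be computed from the system, whatever their size. The construction uses two non-commuting noise matrices. We do not know whether the problem is decidable for $q=1$.
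\end{remark}

\end{document}
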